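# Online Rank Aggregation in Linear Time per Trial

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction of rankings of $n$ items, where the loss is the Kendall tau distance to a ranking chosen by an adversary. For every fixed $\varepsilon\in(0,1/2]$, we give an algorithm that takes $O(n)$ time per trial. Its expected cumulative loss is at most $1+\varepsilon$ times that of the best permutation, plus $\binom n2/\varepsilon$. Earlier algorithms with a factor below 2 need at least quadratic time per trial. The running time is optimal in $n$, and we show that the additive term is optimal within a factor of 8, even for computationally unbounded learners. The same algorithm competes with changing sequences of permutations.

**Keywords:** online learning, rank aggregation, Kendall tau distance, approximation scheme

## 1. Introduction

Rank aggregation asks for a permutation whose total Kendall tau distance to some given permutations is as small as possible. It is a basic model for combining votes, search results and preferences. The problem is NP-hard (Bartholdi et al., 1989), even for three permutations (Peters, 2026; Madarasi, 2026), but it has a polynomial time approximation scheme (PTAS) (Kenyon-Mathieu and Schudy, 2007).

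Yasutake et al. (2012) introduced the online version. Trial $t$ has three steps.

1. The learner chooses $\hat\sigma_t\in S_n$, possibly at random.
2. The adversary reveals $\sigma_t\in S_n$.
3. The learner pays the Kendall tau distance $d(\sigma_t,\hat\sigma_t)$.

Let $L^*=\min_\pi\sum_{t=1}^T d(\sigma_t,\pi)$ and $N=\binom n2$. Their main result is that the algorithm PermRank has expected cumulative loss at most $\frac32L^*+O(n^2\sqrt T)$. In each trial it solves a convex program with $O(n^2)$ variables and $O(n^3)$ constraints.

We first show that a bound $(1+\varepsilon)L^*+A$, valid for all $T$, requires $A\ge N/(8\varepsilon)$. We then propose an algorithm, MixRank, whose expected cumulative loss is at most

$$(1+\varepsilon)L^*+N/\varepsilon .$$

It runs in time $n\,2^{\tilde O(1/\varepsilon^2)}$ per trial, does not need to know $T$, and works against adaptive adversaries. It therefore improves the factor, the additive term and the dependence of the running time on $n$ together. Table 1 compares the bounds.

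**Table 1:** Cumulative loss bounds $aL^*+A$, for fixed $\varepsilon$.

| factor $a$ | additive term $A$ | time per trial | source |
|---|---|---|---|
| $4$ | $O(n^2\sqrt T)$ | $O(n^2)$ | stated by Yasutake et al. (2012) |
| $3/2$ | $O(n^2\sqrt T)$ | $\mathrm{poly}(n)$ | PermRank |
| $1+\varepsilon$ | $O(n^2\sqrt T)$ | $\mathrm{poly}(n,T)$ | Kakade et al. (2007) with the PTAS |
| $1+\varepsilon$ | $N/\varepsilon$ | $O(n)$ | Theorem 2 |
| $1+\varepsilon$ | at least $N/(8\varepsilon)$ | any | Theorem 1 |

The closest earlier results are conversions of offline approximation algorithms into online ones. As Yasutake et al. observed, the conversion of Kakade et al. (2007) already gives the factor $1+\varepsilon$ in polynomial time. Garber (2017) and Hazan et al. (2018) reduced the number of offline calls per trial to polylogarithmic in $T$. Metarounding (Fujita et al., 2013; Mitsuboshi et al., 2023) makes it independent of $T$ when the offline algorithm is based on a relaxation. Applied to our problem, all these methods keep one coordinate for each pair of items. They need $\Omega(n^2)$ time and memory however fast the offline algorithm is. Ailon (2014) obtained $O(n\log n)$ time per trial for Spearman correlation, a different loss whose offline problem is solved by sorting.

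Our outer loop is online gradient descent (Zinkevich, 2003), with each projection approximated by the method of Frank and Wolfe (1956). Replacing projections by linear optimization follows Kakade et al. (2007) and Garber and Kretzu (2022). We show that the number of steps can be made independent of both $n$ and $T$.

Each step is a rank aggregation problem in which some permutations have negative weight. Most of our work is a deterministic linear time algorithm for that problem. Its plan is to cut an order into blocks, approximate additively within blocks, and move single items, and this plan is due to Kenyon-Mathieu and Schudy (2007). Other borrowed techniques are credited where they are used.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. For $\sigma\in S_n$, the position of item $v$ is $\sigma(v)$, and $\sigma[q]$ is the set of the first $q$ items. The distance $d(\sigma,\pi)$ counts the pairs that $\sigma$ and $\pi$ order differently.

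The *comparison vector* $\phi(\sigma)\in\{0,1\}^N$ has a coordinate for each pair $u<v$, equal to 1 when $\sigma(u)<\sigma(v)$. For $x\in[0,1]^N$ we write

$$d(\sigma,x)=\|\phi(\sigma)-x\|_1=\|\phi(\sigma)\|_1+\langle \mathbf 1-2\phi(\sigma),x\rangle. \tag{1}$$

A *mixture* is a convex combination $x$ of comparison vectors. We store it as a list of permutations with weights, and never as a vector. Since (1) is affine in $x$, a permutation drawn from the list has expected distance $d(\sigma,x)$ to $\sigma$.

Given a reference order $\rho$, the *flux* of an order $\lambda$ at $q$ is

$$f_\lambda(q)=|\lambda[q]\setminus\rho[q]|=|\rho[q]\setminus\lambda[q]|.$$

Diaconis and Graham (1977) proved that $\sum_v|\lambda(v)-\rho(v)|\le2d(\rho,\lambda)$. The left side equals $2\sum_qf_\lambda(q)$. Also, $|f_\lambda(q+1)-f_\lambda(q)|\le1$. Hence, for any set $Q$ of $r$ consecutive arguments and any $q\in Q$,

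$$\sum_{q'} f_\lambda(q')\le d(\rho,\lambda),\qquad f_\lambda(q)\le\frac1r\sum_{q'\in Q}f_\lambda(q')+\frac{r-1}2. \tag{2}$$

The adversary may use all earlier predictions, but not the current random draw. Arithmetic operations, comparisons and array accesses have unit cost.

## 3. Lower bound

We use the standard coin-tossing adversary, as Yasutake et al. (2012) do, but stop it at a random time.

**Theorem 1** *Let $0<\varepsilon\le1/2$, and let $A,A'\ge0$ be independent of $T$. Suppose that for every $T$ some learner has expected cumulative loss at most*

$$(1+\varepsilon)\sum_{t=1}^Td(\sigma_t,\pi_t)+A+A'\sum_{t<T}d(\pi_t,\pi_{t+1})$$

*for all sequences $(\sigma_t)$ and $(\pi_t)$. Then $A\ge N/(8\varepsilon)$ and $A'\ge1/(8\varepsilon)$. The bound on $A$ needs the hypothesis only for constant sequences $(\pi_t)$.*

**Proof** Let $r=\lceil1/(2\varepsilon)\rceil$. In a *phase*, the adversary chooses between the identity and its reverse by fair coin tosses, until one has appeared $r$ times more often than the other. The expected length of a phase is $r^2$. Every learner pays $N/2$ per trial in expectation, while the winner of the phase has expected loss $N(r^2-r)/2$ in it.

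Run $k$ phases, and then repeat the last winner forever. Let $\pi_t$ be the winner of the current phase, or of the last phase once all have ended. Taking expectations and letting $T\to\infty$ gives

$$A+A'(k-1)N\ \ge\ \frac{kN}2\bigl(r^2-(1+\varepsilon)(r^2-r)\bigr)=\frac{kN}2\,r\bigl(1-\varepsilon(r-1)\bigr)\ \ge\ \frac{kN}{8\varepsilon}.$$

The two claims follow from $k=1$ and $k\to\infty$. ∎

There are also limits on the running time. Writing a prediction takes $\Omega(n)$ steps. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound $(1+\varepsilon)L^*+O(n^2\sqrt T)$ cannot be achieved in time polynomial in $n$, $T$ and $1/\varepsilon$ (Yasutake et al., 2012, Section 4).

## 4. Our algorithm

MixRank keeps a short mixture and rebuilds it after each trial, using a subroutine for the following problem.

A *signed instance* consists of permutations $\tau_0,\dots,\tau_m$ and real weights $\alpha_0,\dots,\alpha_m$ with $\sum_i|\alpha_i|\le1$. Its reference order, objective and spread are

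$$\rho=\tau_0,\qquad G(\pi)=\sum_i\alpha_i\,d(\tau_i,\pi),\qquad D=\sum_id(\rho,\tau_i).$$

**Lemma 1** *There is a deterministic algorithm, SignedRank, with the following property. Given a signed instance with $\sum_i\alpha_i\ge0$ and parameters $\delta,\theta\in(0,1/2]$, it returns $\hat\pi$ such that*

$$G(\hat\pi)\le G(\pi)+\delta\,d(\rho,\pi)+\theta D\qquad\text{for all }\pi\in S_n.$$

*Its running time is $n\exp\bigl(O(\delta^{-1}\log^7\frac{m+2}{\delta\theta})\bigr)$.*

We prove Lemma 1 in Section 5. In the rest of this section the parameters are

$$\eta=\frac\varepsilon4,\qquad\delta=\frac{\varepsilon^2}{40},\qquad\gamma=\frac{\delta\eta}4,\qquad M=\Bigl\lceil\frac1{\gamma\delta}\Bigr\rceil,\qquad\theta=\frac{\delta\gamma}{3M}.$$

**Algorithm 1** MixRank

1. Let $x_1=(\frac12,\dots,\frac12)$ be the even mixture of the identity and its reverse.
2. For $t=1,2,\dots$
   - (a) Draw $\hat\sigma_t$ from $x_t$, and receive $\sigma_t$.
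   - (b) Let $u_1=\phi(\sigma_t)$.
   - (c) For $j=1,\dots,M$, define
     $$G_j(\pi)=\eta\,d(\sigma_t,\pi)+\tfrac12d(\pi,x_t)-\tfrac12d(\pi,u_j).$$
     Run SignedRank on $G_j/2$ with reference $\sigma_t$ and parameters $\delta/2,\theta/2$. Call its output $\psi_j$, and set $u_{j+1}=(1-\gamma)u_j+\gamma\phi(\psi_j)$.
   - (d) Let $x_{t+1}=\frac1M\sum_{j=1}^Mu_j$.

The instance in step (c) consists of $\sigma_t$, the list of $x_t$, and $\psi_1,\dots,\psi_{j-1}$. Its weights sum to $\eta/2$, and their absolute values sum to at most $(1+\eta)/2$. So Lemma 1 applies.

The list of $x_{t+1}$ is $\sigma_t,\psi_1,\dots,\psi_{M-1}$. Thus every $x_t$ has at most $M$ entries, each of weight at least $\gamma/M$.

### 4.1. Derivation of the update

Fix a trial, and write $\rho=\sigma_t$ and $S=d(\rho,x_t)$. Online gradient descent would move to the mixture that minimizes

$$F(x)=\eta\,d(\rho,x)+\tfrac12\|x-x_t\|_2^2.$$

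By (1), the difference $d(\pi,x_t)-d(\pi,u_j)$ equals $2\langle u_j-x_t,\phi(\pi)\rangle$ plus a term independent of $\pi$. Therefore

$$G_j(\pi)=\langle\nabla F(u_j),\phi(\pi)\rangle+\text{const}. \tag{3}$$

So step (c) is a Frank–Wolfe step for $F$. We will show that all iterates stay within distance $2S/\eta$ of $\rho$. The optimization error is then proportional to the current loss, which is why $M$ need not depend on $n$ or $T$.

### 4.2. Our analysis

We first show that $x_{t+1}$ nearly satisfies the optimality condition for $F$.

**Lemma 2** *For every $\pi\in S_n$,*

$$\langle\nabla F(x_{t+1}),\,x_{t+1}-\phi(\pi)\rangle\le2\delta S+\delta\,d(\rho,\pi).$$

**Proof** We prove by induction on $j$ that

$$G_j(\psi_j)\le G_j(\pi)+\delta\,d(\rho,\pi)+\delta S\ \text{ for all }\pi,\qquad d(\rho,\psi_j)\le2S/\eta. \tag{4}$$

The list of $x_t$ contributes at most $MS/\gamma$ to the spread of the $j$th instance. The earlier outputs contribute at most $2MS/\eta$. So the spread is at most $3MS/\gamma=\delta S/\theta$, and Lemma 1 gives the first inequality.

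By the triangle inequality,

$$G_j(\psi_j)-G_j(\rho)\ge\eta\,d(\rho,\psi_j)+\tfrac12\bigl(d(\rho,\psi_j)-2S\bigr)-\tfrac12d(\rho,\psi_j)=\eta\,d(\rho,\psi_j)-S.$$

The left side is at most $\delta S$, which gives the second inequality.

It follows that $\|\phi(\psi_j)-u_j\|_2^2\le\|\phi(\psi_j)-u_j\|_1\le4S/\eta$. Expanding the quadratic $F$ at $u_j$ gives

$$\langle\nabla F(u_j),u_j-\phi(\psi_j)\rangle\le\frac{F(u_j)-F(u_{j+1})}\gamma+\frac{\delta S}2.$$

Together with (3) and (4), this yields

$$\langle\nabla F(u_j),u_j-\phi(\pi)\rangle\le\frac{F(u_j)-F(u_{j+1})}\gamma+\frac{3\delta S}2+\delta\,d(\rho,\pi).$$

Average over $j$. Since $F(u_1)\le S/2$ and $F\ge0$, the telescoping term averages to at most $S/(2\gamma M)\le\delta S/2$. The map $u\mapsto\langle\nabla F(u),u-\phi(\pi)\rangle$ is $\|u\|_2^2$ plus an affine function, so Jensen's inequality finishes the proof. ∎

Our potential is

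$$\Phi_\pi(x)=\frac1{2\eta}\|x-\phi(\pi)\|_2^2+d(\pi,x).$$

**Lemma 3** *For every trial $t$ and every $\pi\in S_n$,*

$$\Bigl(1-\frac\varepsilon5\Bigr)d(\sigma_t,x_t)\le\Bigl(1+\frac{3\varepsilon}5\Bigr)d(\sigma_t,\pi)+\Phi_\pi(x_t)-\Phi_\pi(x_{t+1}).$$

**Proof** Write $x=x_t$, $x'=x_{t+1}$, $a=\phi(\pi)$ and $d_0=d(\rho,\pi)$. Expanding Lemma 2 and dividing by $\eta$ gives

$$d(\rho,x')-d_0\le\frac{\|x-a\|_2^2-\|x'-a\|_2^2-\|x-x'\|_2^2}{2\eta}+\frac{\varepsilon}{10}(2S+d_0).$$

By (1) and $\|a-\phi(\rho)\|_2^2=d_0$,

$$S-d(\rho,x')-d(\pi,x)+d(\pi,x')=2\langle a-\phi(\rho),x-x'\rangle\le2\eta d_0+\frac{\|x-x'\|_2^2}{2\eta}.$$

Add the two inequalities and use $2\eta=\varepsilon/2$. ∎

Summing over the trials gives our main result.

**Theorem 2** *Let $0<\varepsilon\le1/2$. For every $T$ and all sequences $\sigma_1,\dots,\sigma_T$ and $\pi_1,\dots,\pi_T$, MixRank satisfies*

$$\sum_{t=1}^Td(\sigma_t,x_t)\le(1+\varepsilon)\sum_{t=1}^Td(\sigma_t,\pi_t)+\frac N\varepsilon+\frac3\varepsilon\sum_{t<T}d(\pi_t,\pi_{t+1}).$$

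*In particular, against any adaptive adversary,*

$$\mathbf E\Bigl[\sum_{t=1}^Td(\sigma_t,\hat\sigma_t)\Bigr]\le(1+\varepsilon)\,\mathbf E[L^*]+\frac N\varepsilon.$$

*Each trial takes time $n\exp(O(\varepsilon^{-2}\log^7(1/\varepsilon)))$. Between trials, the algorithm stores $O(\varepsilon^{-5})$ weighted permutations.*

**Proof** Sum Lemma 3 with $\pi=\pi_t$. The potential is nonnegative, and

$$\Phi_{\pi_1}(x_1)=\frac N{2\varepsilon}+\frac N2\le\frac{3N}{4\varepsilon}.$$

Replacing $\pi_t$ by $\pi_{t+1}$ changes $d(\pi_t,\pi_{t+1})$ coordinates of the comparison vector. Each changes the potential by at most $2/\varepsilon+1\le5/(2\varepsilon)$. Now divide by $1-\varepsilon/5\ge9/10$, and use $1+3\varepsilon/5\le(1+\varepsilon)(1-\varepsilon/5)$. This proves the first bound.

That bound holds for every sequence, and the conditional expected loss in trial $t$ is $d(\sigma_t,x_t)$. This gives the second bound.

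A trial makes $M=O(\varepsilon^{-5})$ calls to SignedRank, each with $m\le2M$, $1/\delta=O(\varepsilon^{-2})$ and $1/\theta=O(\varepsilon^{-10})$. Lemma 1 gives the running time. ∎

If $T$ is known, we also get the usual form of the bound, with a constant that does not depend on $\varepsilon$.

**Corollary 3** *Let $T\ge4$ and $0\le\varepsilon\le1/2$. On any fixed sequence, MixRank with parameter $\max\{\varepsilon,T^{-1/2}\}$ has expected cumulative loss at most $(1+\varepsilon)L^*+\frac32N\sqrt T$.*

**Proof** Theorem 2 gives the bound $(1+\varepsilon)L^*+L^*/\sqrt T+N\sqrt T$. Either the identity or its reverse has loss at most $NT/2$, so $L^*\le NT/2$. ∎

## 5. The subroutine

We now prove Lemma 1. Rename the items so that $\rho$ is the identity. The objective $G$ is a sum of contributions from pairs of items, and we use two facts about them.

- Reversing a pair changes its contribution by at most 1.
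- If all $\tau_i$ order a pair in the same way, then following them contributes 0, and opposing them contributes $\sum_i\alpha_i\ge0$.

Within blocks we use the following lemma, proved in Appendix A.

**Lemma 4** *Given a signed instance on $b$ items and $\delta,\zeta\in(0,1/2]$, one can deterministically find an order $\lambda$ such that*

$$G(\lambda)\le G(\pi)+\delta\,d(\rho,\pi)+\zeta b^2\qquad\text{for all }\pi,$$

*in time $b\exp\bigl(O(\delta^{-1}\log^7\frac{m+2}{\delta\zeta})\bigr)$.*

Set

$$J=\lceil\max\{16/\delta,\,34/\theta\}\rceil,\qquad K=32J^2,\qquad\zeta=\theta/(72K).$$

### 5.1. Choosing the blocks

The blocks must be short enough that the errors $\zeta b^2$ can be charged to $D$, and long enough that few items leave them.

Let $f=\sum_if_{\tau_i}$ on $\{0,\dots,n\}$. Then $f(0)=f(n)=0$, and $\sum_cf(c)\le D$ by (2). For a block $I=\{c+1,\dots,c'\}$, put $a_I=2f(c)+2f(c')$.

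**Lemma 5** *In time $O((m+1)n)$ one can partition $[n]$ into blocks such that*

$$a_I\le\frac{6|I|}K\ \text{ for every }I,\qquad\sum_Ia_I^2\le\frac{32D}K,\qquad\sum_{I:\,|I|\ge2}|I|^2\le36KD.$$

**Proof** Call $c$ *stable* if $f(c)=\min_y\{f(y)+|c-y|/K\}$. The function $f$ is computed by prefix sums, and these minima by one sweep in each direction. Both 0 and $n$ are stable.

Start with a cut at 0. After a cut $c<n$, place the next cut at the first stable point $c'\ge c+\max\{1,Kf(c)\}$. It exists because stability gives $Kf(c)\le n-c$. For the resulting block $I$ we have $f(c)\le|I|/K$ and $f(c')\le f(c)+|I|/K$. This proves the first claim.

Let $W_I=\sum_{c\le y<c'}f(y)$, so that $\sum_IW_I\le D$. Stability gives $f(c+j)\ge f(c)-j/K$. Summing over $0\le j<Kf(c)$ gives $W_I\ge Kf(c)^2/2$. Hence

$$\sum_Ia_I^2\le16\sum_{\text{cuts }c}f(c)^2\le32D/K.$$

Finally, write $|I|=\max\{1,Kf(c)\}+\ell$. The $\ell$ points just before $c'$ are not stable. For such a point $x$, any minimizer $y$ of $f(y)+|x-y|/K$ is stable by the triangle inequality, and $f(x)\ge|x-y|/K$. Therefore

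$$W_I\ge\frac1K\sum_{j=1}^\ell\min\{j,\ell+1-j\}\ge\frac{\ell^2}{4K}.$$

If $|I|\ge2$, then $|I|\le Kf(c)+2\ell$. So $|I|^2\le2K^2f(c)^2+8\ell^2\le36KW_I$. ∎

Call an item $v$ *settled* if $\tau_0(v),\dots,\tau_m(v)$ all lie in one block, and *moving* otherwise. The *span* of a moving item is the smallest run of consecutive blocks that contains these positions.

Suppose the span of $v$ includes $I=\{c+1,\dots,c'\}$. Then some $\tau_i$ carries $v$ across $c$ or across $c'$. So at most $a_I$ moving items have $I$ in their span.

Let $U$ be the set of settled items, and let $U_I=U\cap I$. By Lemma 5,

$$|U_I|\ge|I|-a_I\ge|I|/2\ge Ja_I. \tag{5}$$

### 5.2. Ordering the items

For a moving item $v$, let $q_i(v)$ be the number of settled items that precede it in $\tau_i$. Define

$$h_v(q)=\sum_i\alpha_i\,|q-q_i(v)|.$$

This function is piecewise linear. Since $\sum_i\alpha_i\ge0$, it attains its global minimum at one of the points $q_i(v)$.

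**Algorithm 2** SignedRank

1. Compute the blocks of Lemma 5.
2. For each block $I$, let $G_I$ and $d_I$ be the restrictions of $G$ and $d$ to pairs in $U_I$. Order $U_I$ by applying Lemma 4 to $\frac12\bigl(G_I+\frac\delta4d_I(\rho,\cdot)\bigr)$ with parameters $\delta/8,\zeta/2$.
3. Concatenate these orders into an order $\hat\lambda$ of $U$.
4. For each moving item $v$, choose a minimizer $\hat q_v$ of $h_v$ among $q_0(v),\dots,q_m(v)$. Insert $v$ after exactly $\hat q_v$ settled items, ordering items in the same slot by $\rho$.
5. Return the resulting permutation $\hat\pi$.

For the rest of this section, prefixes are taken in orders restricted to $U$. We write $e_\lambda$ for the flux of such an order relative to $\rho$ restricted to $U$.

If $o_I$ settled items lie in blocks before $I$, put $Q_I=\{o_I,\dots,o_I+|U_I|\}$. Let $Q_v$ be the union of the sets $Q_I$ over the span of $v$. It is an interval that contains every $q_i(v)$.

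**Lemma 6** *For every order $\lambda$ of $U$,*

$$E(\lambda):=\sum_{v\text{ moving}}\ \max_{q\in Q_v}e_\lambda(q)\le\frac{2d(\rho,\lambda)+D}J.$$

**Proof** We have $E(\lambda)\le\sum_Ia_I\max_{Q_I}e_\lambda$. If $a_I>0$, then by (5) we can choose $Ja_I$ consecutive points of $Q_I$ that include a maximizer. By (2),

$$a_I\max_{Q_I}e_\lambda\le\frac1J\sum_{q\in Q_I}e_\lambda(q)+Ja_I^2.$$

No $U_I$ is empty, so each $q$ lies in at most two sets $Q_I$. Sum over $I$, and use (2), Lemma 5 and $K=32J^2$. ∎

**Proof of Lemma 1** All work outside step 2 takes time $O((m+1)^2n)$. Since $1/\zeta$ is polynomial in $1/(\delta\theta)$, Lemma 4 gives the running time.

Fix $\pi$, and let $\lambda$ be its restriction to $U$. We bound the contribution of three kinds of pairs to $G(\hat\pi)-G(\pi)$.

*Two settled items.* If they lie in different blocks, then $\hat\pi$ and all $\tau_i$ agree on them, so their contribution is at most 0. Within a block, Lemma 4 gives

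$$G_I(\hat\lambda)+\tfrac\delta4d_I(\rho,\hat\lambda)\le G_I(\pi)+\tfrac\delta2d_I(\rho,\pi)+\zeta|I|^2.$$

Blocks of size one contain no pairs. By Lemma 5, the total contribution is at most

$$\tfrac\delta2d(\rho,\pi)-\tfrac\delta4d(\rho,\hat\lambda)+\tfrac\theta2D. \tag{6}$$

*Two moving items.* If their spans share no block, then again $\hat\pi$ and all $\tau_i$ agree on them. The number of other pairs, and hence their contribution, is at most

$$\sum_Ia_I^2\le D/J. \tag{7}$$

*A moving item and a settled item.* Fix a moving item $v$, and write $q_i=q_i(v)$. If $A$ is the set of settled items placed before $v$, these pairs contribute

$$H_v(A)=\sum_i\alpha_i\,\bigl|A\,\triangle\,\tau_i[q_i]\bigr|$$

to $G$. Clearly $|H_v(A)-H_v(A')|\le|A\triangle A'|$.

Let $s_v=\sum_i|\alpha_i|e_{\tau_i}(q_i)$. Replacing each $\tau_i[q_i]$ by $\rho[q_i]$ shows that $|H_v(\rho[q])-h_v(q)|\le2s_v$ for all $q$. So for $\hat\pi$ we have

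$$H_v(\hat\lambda[\hat q_v])\le h_v(\hat q_v)+2s_v+2e_{\hat\lambda}(\hat q_v). \tag{8}$$

For $\pi$, the set $A$ is some prefix $\lambda[q]$. Let $q'$ be the point of $Q_v$ nearest to $q$. We claim that $H_v(A)\ge H_v(\rho[q'])-2e_\lambda(q')$.

- If $q=q'$, this holds because $|A\triangle\rho[q']|=2e_\lambda(q')$.
- If $q>q'$, the settled items outside $\rho[q']$ follow $v$ in every $\tau_i$. Deleting them from $A$ does not increase $H_v$. The resulting set differs from $\rho[q']$ in $|\rho[q']\setminus\lambda[q]|\le e_\lambda(q')$ items.
- If $q<q'$, the items of $\rho[q']$ precede $v$ in every $\tau_i$. Adding them to $A$ does not increase $H_v$. The resulting set differs from $\rho[q']$ in $|\lambda[q]\setminus\rho[q']|\le e_\lambda(q')$ items.

Since $\hat q_v$ minimizes $h_v$, the claim gives

$$H_v(A)\ge h_v(\hat q_v)-2s_v-2e_\lambda(q').$$

Subtract this from (8) and sum over $v$. By Lemma 6, the total contribution is at most

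$$2E(\hat\lambda)+2E(\lambda)+4\sum_i|\alpha_i|E(\tau_i)\le\frac{4d(\rho,\hat\lambda)+4d(\rho,\pi)+16D}J. \tag{9}$$

Add (6), (7) and (9). Since $4/J\le\delta/4$ and $17/J\le\theta/2$, the sum is at most $\delta\,d(\rho,\pi)+\theta D$. ∎

## 6. Conclusions and future work

We have shown that online rank aggregation admits any fixed factor $1+\varepsilon$ in linear time per trial. The additive term and the cost of a changing comparator are both optimal up to absolute constants. The dependence of the running time on $\varepsilon$ is large, so the result is theoretical.

Two questions remain. (i) Can the exponent $\tilde O(1/\varepsilon^2)$ be reduced while keeping both linear time and the additive term $O(n^2/\varepsilon)$? (ii) Is linear time possible when the adversary reveals only partial rankings?

## Appendix A. Proof of Lemma 4

We round positions to buckets, as Frieze and Kannan (1999) and Arora et al. (2002) do, and split the buckets recursively. At each split we replace the interaction between the two sides by a convex upper bound centered at a point of a small net. Enumerating a net to handle a bilinear term follows Alon et al. (2013) and Barman (2015).

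Let $\rho$ be the identity on $[b]$, and let $k$ be the least power of two with $k\ge5/\zeta$. Put

$$h=\log_2k,\qquad B=\lceil b/k\rceil,\qquad\kappa=\frac{\delta}{54h},\qquad\Lambda=\log\frac{m+2}{\delta\zeta}.$$

### A.1. Rounding to buckets

The *bucket* of a position $j$ is $\beta(j)=\lceil j/B\rceil\in[k]$. At most $b(B-1)/2\le b^2/(2k)$ pairs of positions share a bucket.

An *assignment* is a map $p:[b]\to[k]$. It defines an order $\pi_p$ by sorting on $p$ and breaking ties by $\rho$. Put

$$w(u,v)=\sum_i\alpha_i\operatorname{sgn}\bigl(\beta(\tau_i(v))-\beta(\tau_i(u))\bigr),\qquad C(p)=\sum_{\substack{\beta(u)<\beta(v)\\ p(u)>p(v)}}w(u,v).$$

The difference $G(\pi_p)-G(\rho)$ is the sum of $\sum_i\alpha_i\operatorname{sgn}(\tau_i(v)-\tau_i(u))$ over all $u<v$ with $p(u)>p(v)$. Dropping the pairs with $\beta(u)=\beta(v)$ changes this sum by at most $b^2/(2k)$. Rounding the $\tau_i$ changes it by at most the same amount. Thus

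$$|G(\pi_p)-G(\rho)-C(p)|\le b^2/k.$$

For the analysis, fix $\pi$ and let $p^*=\beta\circ\pi$. The algorithm will not depend on $\pi$. Since $d(\pi,\pi_{p^*})\le b^2/(2k)$, it suffices to find $p$ with

$$C(p)\le C(p^*)+\delta\,d(\rho,\pi)+2b^2/k. \tag{10}$$

The total additive error is then at most $4.5\,b^2/k\le\zeta b^2$.

### A.2. A seminorm and a net

Let $\Omega=[b]\times[k]$. For $x\in\mathbb R^\Omega$ and $Y\subseteq\Omega$, write $x(Y)$ for the sum of $x$ over $Y$. For each $i$ and all proper dyadic subintervals $E,E'$ of $[k]$, define the *cell*

$$Y_{i,E,E'}=\{(v,a):\beta(\tau_i(v))\in E,\ a\in E'\}.$$

For each $i$, every point of $\Omega$ lies in exactly $h^2$ cells. Define

$$\|x\|_*^2=\sum_i|\alpha_i|\sum_{E,E'}x(Y_{i,E,E'})^2,\qquad\Gamma(x,y)=\sum_{u,v}\sum_{a>a'}w(u,v)\,x(u,a)\,y(v,a').$$

Note that $\|x\|_*\le h\|x\|_1$.

**Lemma 7** *For all $x,y\in\mathbb R^\Omega$, we have $|\Gamma(x,y)|\le\|x\|_*\|y\|_*$.*

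**Proof** Let $\bar E$ denote the sibling of a dyadic interval $E$. For distinct $a,a'\in[k]$, exactly one $E$ has $a\in E$ and $a'\in\bar E$, and it determines which of the two is larger. Applying this to both comparisons in $\Gamma$ gives

$$\Gamma(x,y)=\sum_i\alpha_i\sum_{E,E'}c_{E,E'}\,x(Y_{i,E,E'})\,y(Y_{i,\bar E,\bar E'}), \tag{11}$$

where $c_{E,E'}\in\{0,\pm1\}$. Now apply the Cauchy–Schwarz inequality. ∎

The next proof uses the multiplicative weights argument for approximating counting queries (Hardt and Rothblum, 2010).

**Lemma 8** *In time $b\exp(O(\Lambda^6/\delta))$ one can list a set $Z\subset\mathbb R^\Omega$ of size $\exp(O(\Lambda^6/\delta))$ with the following property. For every $X\subseteq\Omega$ with $|X|\le b$, some $z\in Z$ satisfies*

$$\|\mathbf 1_X-z\|_*^2\le\kappa\,(|X|+b/k)^2.$$

**Proof** Let $s=\lceil5h^3/\kappa\rceil$. Given $X$, let $\mu$ be the least positive multiple of $b/k$ with $\mu\ge|X|$. Start from the constant vector $z=\mu/(bk)$, whose entries are at least $k^{-2}$. Consider the potential

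$$P(z)=z(\Omega)-\sum_{\omega\in X}\ln z(\omega).$$

Initially $P\le\mu+2\mu\ln k\le2h\mu$. We always have $P(z)\ge z(\Omega)/2$, because $\ln y\le y/2$. So $z(\Omega)\le4h\mu$ as long as $P$ has not increased.

Suppose some cell $Y$, with $x=|X\cap Y|$ and $y=z(Y)$, satisfies

$$(x-y)^2>\frac\mu s(x+y). \tag{12}$$

Choose $\xi$ with the sign of $x-y$ such that $|\xi|$ is a power of two and

$$\frac{|x-y|}{4(x+y)}<|\xi|\le\frac{|x-y|}{2(x+y)}.$$

Since $x+y\le5h\mu$, we have $1/(4\sqrt{5hs})\le|\xi|\le1/2$. Multiply $z$ by $1+\xi$ on $Y$. As $\ln(1+\xi)\ge\xi-\xi^2$, the change in $P$ is at most

$$\xi(y-x)+\xi^2x\le-\tfrac12|\xi|\,|x-y|<-\frac\mu{8s}.$$

After at most $16hs$ such steps, no cell satisfies (12). Then

$$\|\mathbf 1_X-z\|_*^2\le\frac\mu s\,h^2\bigl(|X|+z(\Omega)\bigr)\le\frac{5h^3\mu^2}s\le\kappa(|X|+b/k)^2.$$

Let $Z$ contain every vector obtained from one of the $k$ possible starting vectors by at most $16hs$ multiplications, with arbitrary cells and arbitrary $\xi$ of the above form and range. Each step has $O((m+1)k^2\log(hs))$ choices, and $hs=O(h^5/\delta)$. This gives the size and the running time. ∎

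### A.3. The recursion

Let $I$ be a run of $r$ consecutive nonempty buckets, identified with the items it contains. Let $C_I$ be the part of $C$ that comes from pairs in $I$. For an assignment $p$ on $I$, let $\mathbf 1_p\in\mathbb R^\Omega$ be the indicator of its graph.

We define a procedure $\mathrm{Solve}(I,\ell)$ that approximately minimizes $C_I(p)+\langle\ell,\mathbf 1_p\rangle$ for any $\ell\in\mathbb R^\Omega$. If $r=1$, then $C_I=0$, and Solve minimizes exactly, one item at a time.

Suppose $r\ge2$. A *guess* consists of:

- a split of $I$ after some bucket $j$ into runs $L$ and $R$, each of at most $3r/4$ buckets;
- four vectors $z^1,\dots,z^4\in Z$;
- a power of two $t\in[1/k,2k]$.

For $x\in\mathbb R^\Omega$, let $x^1,x^2,x^3,x^4$ be its restrictions, extended by zero, to

$$L\times\{a>j\},\qquad R\times[k],\qquad L\times\{a\le j\},\qquad R\times\{a\le j\}.$$

Put $\Xi(x)=\Gamma(x^1,x^2)+\Gamma(x^3,x^4)$. Splitting the pairs $u\in L$, $v\in R$ according to whether $p(u)>j$ shows that

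$$C_I(p)=C_L(p)+C_R(p)+\Xi(\mathbf 1_p).$$

With $y^l=x^l-z^l$, define

$$\mathcal Q(y)=\frac t2\bigl(\|y^1\|_*^2+\|y^4\|_*^2\bigr)+\frac1{2t}\bigl(\|y^2\|_*^2+\|y^3\|_*^2\bigr),$$

$$\hat\Xi(x)=\Xi(x)-\Gamma(y^1,y^2)-\Gamma(y^3,y^4)+\mathcal Q(y).$$

The first three terms of $\hat\Xi$ together are affine in $x$, so $\hat\Xi$ is convex. By Lemma 7,

$$\Xi(x)\le\hat\Xi(x)\le\Xi(x)+2\mathcal Q(y). \tag{13}$$

Represent $p$ by the point $V(p)=(C_L(p)+C_R(p),\mathbf 1_p)$, and let

$$\Psi(c,x)=c+\langle\ell,x\rangle+\hat\Xi(x).$$

For each guess, Solve runs $M'=64k^3h^2$ Frank–Wolfe steps on $\Psi$, starting from $V_0=V(p_0)$ for an arbitrary $p_0$. In step $\nu$, let $V_{\nu-1}=(c,x)$. Solve calls itself on $L$ and on $R$ with the vector $\ell+\nabla\hat\Xi(x)$, joins the two answers into $p_\nu$, and sets

$$V_\nu=V_{\nu-1}+\frac2{\nu+1}\bigl(V(p_\nu)-V_{\nu-1}\bigr).$$

A *candidate* joins the left part of some $p_\nu$ to the right part of some $p_{\nu'}$. Solve returns the candidate with the least value of $C_I(p)+\langle\ell,\mathbf 1_p\rangle$ over all guesses.

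### A.4. Error and running time

Say that Solve has *error at most $e$ on $I$* if, for every $\ell$, the value of its output exceeds that of $p^*$ restricted to $I$ by at most $e$.

For a boundary $j$ between nonempty buckets, let $g(j)=f_\pi(jB)$. This is the number of items that $p^*$ carries across that boundary in each direction.

**Lemma 9** *Consider an allowed split of $I$ after bucket $j$. If Solve has errors at most $e_L$ on $L$ and $e_R$ on $R$, then its error on $I$ is at most*

$$e_L+e_R+6\kappa\,\bigl(g(j)+b/k\bigr)\,rB+b^2/k^2.$$

**Proof** Restrict $p^*$ to $I$, and let $x=\mathbf 1_{p^*}$ and $g'=g(j)+b/k$. The vectors $x^1,x^4$ are indicators of sets of size at most $g(j)$. The vectors $x^2,x^3$ are indicators of sets of size at most $(r-1)B$. By Lemma 8, some guess has

$$\|y^1\|_*^2,\ \|y^4\|_*^2\le\kappa g'^2,\qquad\|y^2\|_*^2,\ \|y^3\|_*^2\le\kappa(rB)^2.$$

Since $2b/k\le rB\le2b$ and $b/k\le g'\le2b$, we may also take $t\le rB/g'<2t$. For this guess, (13) gives

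$$\Psi(V(p^*))\le C_I(p^*)+\langle\ell,\mathbf 1_{p^*}\rangle+6\kappa g'rB. \tag{14}$$

We next use the usual analysis of inexact Frank–Wolfe steps (Jaggi, 2013). The recursive calls ensure that

$$\langle\nabla\Psi(V_{\nu-1}),\,V(p_\nu)-V(p^*)\rangle\le e_L+e_R.$$

The $\mathbb R^\Omega$ component of each step direction has 1-norm at most $2b$. So the quadratic part of $\Psi$ in that direction is at most $16kh^2b^2$. Put $\Delta_\nu=\Psi(V_\nu)-\Psi(V(p^*))-e_L-e_R$. By convexity,

$$\Delta_\nu\le\frac{\nu-1}{\nu+1}\Delta_{\nu-1}+\frac{64kh^2b^2}{(\nu+1)^2}.$$

Multiplying by $\nu(\nu+1)$ and summing gives

$$\Delta_{M'}\le\frac{64kh^2b^2}{M'+1}\le\frac{b^2}{k^2}. \tag{15}$$

The point $V_{M'}=(\bar c,\bar x)$ is a convex combination of $V(p_1),\dots,V(p_{M'})$. Draw $\nu$ and $\nu'$ independently according to its coefficients. Since $\Xi$ is bilinear in the left and right parts, the resulting candidate has expected value

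$$\bar c+\langle\ell,\bar x\rangle+\Xi(\bar x)\le\Psi(V_{M'}).$$

Some candidate is at least this good. Now combine (14) and (15). ∎

**Proof of Lemma 4** Run Solve on all nonempty buckets with $\ell=0$, and return the order defined by its output.

A run of $r\ge2$ buckets has at least $\lfloor r/2\rfloor\ge r/3$ allowed splits. So one of them satisfies $r\,g(j)\le3\sum_{j'}g(j')$, where $j'$ ranges over the boundaries inside the run. Choose such splits recursively. The resulting tree has fewer than $k$ internal nodes, on at most $3h$ levels.

Applying (2) to each full bucket gives

$$B\sum_jg(j)\le d(\rho,\pi)+\frac{b^2}{2k}.$$

The runs on one level are disjoint, and their values of $rB$ sum to at most $2b$. So on each level,

$$\sum\bigl(g(j)+b/k\bigr)\,rB\le3d(\rho,\pi)+4b^2/k.$$

By Lemma 9, the error at the root is at most

$$18h\kappa\Bigl(3d(\rho,\pi)+\frac{4b^2}k\Bigr)+\frac{b^2}k\le\delta\,d(\rho,\pi)+\frac{2b^2}k.$$

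This proves (10).

It remains to bound the time. By (11), both $\Gamma$ and $\nabla\hat\Xi$ can be computed from cell sums in time $b\cdot\mathrm{poly}(m+1,k)$. The same holds for $C_I(p)$, which is a sum of values of $\Gamma$ over pairs of buckets. A call to Solve therefore takes time $b\exp(O(\Lambda^6/\delta))$ outside its recursive calls, and it makes $\exp(O(\Lambda^6/\delta))$ such calls. The recursion has depth at most $3h=O(\Lambda)$. The total time is $b\exp(O(\Lambda^7/\delta))$. ∎
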